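# Almost linear graphs for Markov random fields with convex priors of bounded precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishikawa's method minimizes a first order Markov Random Field with $k$ ordered labels and a convex prior by one minimum cut, using up to order $k^2$ edges for each pair of neighbors. We show that if the second differences of the prior are integers below $2^B$, then auxiliary vertices reduce this number to $B\,k^{1+o(1)}$. The representation stays exact, and nothing is assumed about the shape of the convex prior or about the data term. We also prove two lower bounds for graphs that realize a pairwise term exactly between two of Ishikawa's columns. Some priors of this precision need $\Omega(k\min(B,k))$ edges, which determines the worst case up to a factor $k^{o(1)}$. Almost all submodular terms with mixed differences in $\{0,1\}$ need $\Omega(k^{4/3}/\log^{2/3}k)$ edges, so the upper bound does not extend to general submodular terms.

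## 1 Introduction

Once an optimization problem has been mapped to a minimum cut, its cost is governed by the size of the graph. Indeed, with polynomially bounded integer capacities, a minimum cut can be found in time almost linear in the number of edges (Chen et al. [3]). This paper asks how many edges are needed for a Markov Random Field (MRF) with a convex prior.

Greig, Porteous, and Seheult [7] solved binary MRFs by minimum cut. Ishikawa [9] extended this to $k$ ordered labels and any convex function of the label difference. His graph has a column of vertices over each site, and each nonzero second difference of the prior contributes a diagonal of edges between neighboring columns. A prior described by $O(k)$ numbers thus generally takes $\Theta(k^2)$ edges. Schlesinger and Flach [12] and Darbon [4] showed that graphs of that size realize all submodular pairwise terms, so the dependence on the label difference appears to bring no saving.

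Savings are known under other conditions. Zach and Häne [16] use $O(kp)$ edges for a prior with $p$ linear pieces. Hochbaum [8] obtains faster algorithms when the data term is convex as well. Ajanthan, Hartley, and Salzmann [1] store $O(k)$ numbers per pair, but still compute a flow in the dense graph. Veldt, Benson, and Kleinberg [15] obtain sparse graphs for cardinality-based terms by allowing an approximation. We know of no published subquadratic exact graph for arbitrary convex priors, even when every second difference is 0 or 1.

Here we construct an exact graph of almost linear size for every convex prior with polynomially bounded integer values, and prove that the worst-case size grows with the precision. Each second difference acts along a whole diagonal of label pairs, and the graph reads it from a shared table instead of repeating it. The closest ideas are Uhlig's mass production of Boolean functions [14] and the simulation of circuits by flows of Goldschlager, Shaw, and Staples [6]. The additional difficulty is that the edges enforcing a computation contribute to the energy, and their contribution must be removed exactly.

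Section 2 defines the problem. Section 3 builds the graph, and Section 4 proves the lower bounds.

## 2 Markov Random Fields and Gadgets

Let $(V,E)$ be a graph and $L=\{0,\dots,k-1\}$ the label set. We wish to minimize
$$\sum_{(u,v)\in E}\alpha_{uv}\,g(X_u-X_v)+\sum_{v\in V}h(v,X_v) \tag{1}$$
over $X\in L^V$, where $\alpha_{uv}\ge0$ and $h$ is arbitrary.

**Definition.** *The function $g$ is a $B$-bit convex prior if its second differences*
$$\gamma(d)=g(d+1)-2g(d)+g(d-1),\qquad |d|\le k-2,$$
*all belong to $\{0,1,\dots,2^B-1\}$.*

Every convex function with integer values in $[0,2^{B-1})$ qualifies. A common real factor can be absorbed in the weights $\alpha_{uv}$.

Consider a variable $x$ ranging over an integer interval $\{a_0,\dots,a_1\}$, whose *length* is $a_1-a_0$. Its *column* consists of vertices $x^{(a)}$ for $a_0<a\le a_1$. We read $x^{(a)}$ as the source $s$ if $a\le a_0$, and as the sink $t$ if $a>a_1$. An $s$-$t$ cut is *consistent* with a value of $x$ if $x^{(a)}$ is on the source side exactly when $a\le x$. The cost of a cut is the total capacity of the edges leaving its source side.

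**Definition.** *A gadget for a function $F$ of several variables is a directed graph with capacities in $[0,\infty]$ that contains $s$, $t$, the columns of the variables, and any number of auxiliary vertices. For every assignment, the least cost of a consistent cut must equal $F$ plus a fixed constant.*

This is the notion of Kolmogorov and Zabih [11] applied to Ishikawa's columns. Suppose that $g(i-j)$ has a gadget with $m$ edges on $L\times L$. Attaching a scaled copy to each pair of neighboring columns gives a graph with $m|E|+O(k|V|)$ edges whose minimum cut minimizes (1).

For a function $F(i,j)$ on $\mathbf Z^2$, let $m_K(F)$ be the least number of edges that suffices on every product of two intervals of length at most $K$. For a function $g$ of one variable, $m_K(g)$ refers to $g(i-j)$. The *slope* of $g$ at $p$ is $g(p+1)-g(p)$. The *mixed difference* of $F$ is
$$D_F(a,b)=F(a-1,b)+F(a,b-1)-F(a,b)-F(a-1,b-1).$$
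It determines $F$ up to unary terms, and $F$ is *submodular* if $D_F\ge0$. For $F=g(i-j)$ we have $D_F(a,b)=\gamma(a-b)$. The classical gadget for a submodular $F$ has an edge $i^{(a)}\to j^{(b)}$ of capacity $D_F(a,b)$ for each $(a,b)$, together with unary terms. It gives $m_K(F)=O(K^2)$.

Logarithms are to base 2, all implied constants are absolute, and $x_+=\max(x,0)$.

## 3 Solving MRF with Few Edges

The construction has two stages. We first realize $Qx^2+\chi(x)$, where $\chi$ is an arbitrary table of bits and $Q$ is subpolynomial in the number of labels. The quadratic term absorbs the cost of reading the table. We then combine such functions, by sums and infimal convolutions, into an arbitrary prior.

### 3.1 Combining Gadgets

We use four rules for variables whose ranges have length $O(K)$.

1. Gadgets can be multiplied by positive numbers and added, keeping their auxiliary vertices disjoint. The edge counts add.
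2. A unary term takes $O(K)$ edges between the column and $s,t$. A constraint $x-y\le c$ takes $O(K)$ infinite edges $x^{(a)}\to y^{(a-c)}$.
3. Substituting $x=f(y)$, with $f$ nondecreasing, takes no new edges. We identify $x^{(a)}$ with the vertex that expresses $f(y)\ge a$.
4. Minimizing over $x$ takes $O(K)$ edges. We add Ishikawa's infinite constraint edges $x^{(a+1)}\to x^{(a)}$ and regard the column as auxiliary.

### 3.2 Periodic Terms

The basic component is a weighted version of Batcher's bitonic merging network [2].

**Lemma 1.** *Let $K\ge2$. If $D_F$ is nonnegative and has period $P$ in each argument, then $m_K(F)=O(P^2K\log K)$.*

*Proof.* Up to unary terms,
$$F(i,j)=-\sum_{0\le a,b<P}D_F(a,b)\left\lfloor\frac{i-a}{P}\right\rfloor\left\lfloor\frac{j-b}{P}\right\rfloor .$$
By the rules, it suffices to realize $-ij$ for $0\le i,j\le K$ with $O(K\log K)$ edges.

For $N$ a power of two, define a network on a list of vertices $v_0,\dots,v_{N-1}$. It is empty if $N=1$. Otherwise, create vertices $p_a,q_a$ for $0\le a<N/2$. Link $p_a$ to $v_a,v_{a+N/2},s$, and link $q_a$ to $v_a,v_{a+N/2},t$. Each link is a pair of opposite edges of capacity $N/2$. Then recurse on the list of the $p_a$ and on the list of the $q_a$.

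The links from $p_a$ or $q_a$ to later vertices have total capacity at most $N/2$. Moving such a vertex to the majority side of its three earlier neighbors therefore never increases the cost. Doing so layer by layer, we may assume that each $p_a$ is the OR and each $q_a$ the AND of its two inputs, where the source side means true. The six links of the pair cost $N/2$ if the inputs agree and $N$ otherwise.

Suppose that the true inputs form a cyclic interval of $\ell$ elements. We claim that the cost is $\ell(N-\ell)$ plus a constant. If $\ell\le N/2$, then $\ell$ pairs disagree, the true $p_a$ form a cyclic interval of $\ell$ elements, and no $q_a$ is true. By induction, the nonconstant part of the cost is
$$\ell N/2+\ell(N/2-\ell)=\ell(N-\ell).$$
The case $\ell>N/2$ follows by exchanging true and false.

Apply the network to $j^{(K)},\dots,j^{(1)},i^{(1)},\dots,i^{(K)}$, padded with copies of $t$ to a power of two $N<4K$. Then $\ell=i+j$, and the cost is $-2ij$ plus unary terms. □

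### 3.3 Reading One Residue Class

Fix an integer $R\ge2$, a number $Q\ge1$, and bits $c_n$ for $n\in\mathbf Z$. Put $P=4R$, $\lambda=5R$, and $x=i-j$. Let $\sigma(x)$ be 1 if $P$ divides $x$ and 0 otherwise. We will realize
$$F_0(i,j)+\sigma(x)\,c_{\lfloor x/P\rfloor}, \tag{2}$$
where $F_0$ does not depend on the bits. There are five auxiliary variables, $I,Y_0,Y_1,Z_0,Z_1$. The difference of the $Y_\nu$ will be $\sigma(x)$, and the $Z_\nu$ will carry a bit and its complement. Throughout, $\nu\in\{0,1\}$.

**Selector columns.** Let $\varphi_\nu(x)=\lfloor x/4\rfloor-\nu\sigma(x)$ and $y_\nu=j+\varphi_\nu(x)$. Then
$$y_0-y_1=\sigma(x),\qquad 0\le i+3j-4y_\nu\le4. \tag{3}$$
When $x$ increases by one, exactly one of $\varphi_\nu(x)$ and $x-\varphi_\nu(x)$ increases by one, and the other is unchanged. Assigning the slope $2x+1$ to the one that increases defines functions $\pi_\nu,\pi'_\nu$ on $\mathbf Z$ with
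$$\pi_\nu(\varphi_\nu(x))+\pi'_\nu(x-\varphi_\nu(x))=x^2.$$
Their second differences are positive and have periods $R$ and $3R$, so Lemma 1 applies to both. The penalty
$$\Pi_\nu(Y)=\pi_\nu(Y-j)+\pi'_\nu(i-Y)-x^2$$
vanishes at $Y=y_\nu$. It is at least 2 elsewhere, since each step away from $y_\nu$ adds a slope of at least $2x+1$ and removes one of at most $2x-1$.

**Table columns.** Define
$$J=\lfloor j/R\rfloor,\qquad \eta=j/R-J\in[0,1),\qquad \theta=\tfrac12(J+i/R),\qquad A=2I+2J.$$
Let $\chi_\nu(z)=0$ if $z\equiv c_{\lfloor z/4\rfloor}+\nu+1\pmod 2$, and $\chi_\nu(z)=1$ otherwise. Let $\tau(Z,Y)=(RZ-4Y)^2/(8R)$, which is $-ZY$ plus unary terms. Consider the energy
$$H=32\lambda Q(I-\theta)^2+\sum_\nu\tau(Z_\nu,Y_\nu)+\lambda\sum_\nu\Big[2Q(Z_\nu-A)(Z_\nu-A-1)+\chi_\nu(Z_\nu-4J)+\Pi_\nu(Y_\nu)\Big].$$

**The minimum.** All terms of $H$ are nonnegative, and each square bracket is either zero or at least 1. Both brackets vanish exactly when
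$$Y_\nu=y_\nu,\qquad Z_0=A+1-c,\qquad Z_1=A+c,\qquad\text{where } c=c_{\lfloor (I-J)/2\rfloor}.$$
In that case (3) gives $H=H_0(I)+c\,\sigma(x)$, with
$$H_0(I)=32\lambda Q(I-\theta)^2+\tau(A+1,y_0)+\tau(A,y_1).$$

Let $\delta\le1/2$ be the distance from $\theta$ to the nearest integer. If $I$ is such an integer and $Z\in\{A,A+1\}$, then
$$RZ-4y_\nu=R\big(2(I-\theta)-3\eta+Z-A\big)+(i+3j-4y_\nu)\in[-4R,\,2R+4].$$
Hence $\tau(Z,y_\nu)\le2R$, and $\min H\le32\lambda Q\delta^2+4R$. The first term of $H$ is always at least $32\lambda Q\delta^2$, and $4R<\lambda$. At every minimizer, therefore, both brackets vanish and $32Q(I-\theta)^2<8Q+1$. In particular, $|I-\theta|<1$.

If $x=nP$, then $\theta-J=2n+\eta/2$. Every $I$ with $|I-\theta|<1$ then has $I-J\in\{2n,2n+1\}$, so that $c=c_n$. It follows that
$$\min H=\varepsilon(i,j)+\sigma(x)\,c_{\lfloor x/P\rfloor},\qquad \varepsilon(i,j)=\min_{|I-\theta|<1}H_0(I). \tag{4}$$
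The function $\varepsilon$ is independent of the bits, and
$$0\le\varepsilon-32\lambda Q\delta^2\le4R. \tag{5}$$
It also has period $P$ in each argument. Indeed, increasing $(i,I)$ by $(P,2)$ increases $(\theta,A,y_\nu)$ by $(2,4,R)$, and increasing $(j,I)$ by $(P,2)$ increases them by $(2,12,3R)$. Neither change affects $H_0$.

**The edges.** Write $G_\nu(z)=Qz^2+\chi_\nu(z)$. When the squares in $H$ are expanded, the terms in $IJ$ cancel. Up to unary terms, $H+2\lambda x^2-80Q\,iJ$ equals
$$-160Q\,iI+\sum_\nu\Big(\lambda G_\nu(Z_\nu-4J)-8\lambda Q\,IZ_\nu-Y_\nu Z_\nu+\lambda\pi_\nu(Y_\nu-j)+\lambda\pi'_\nu(i-Y_\nu)\Big).$$
Lemma 1 covers every term except the two $G_\nu$.

Let $i,j$ range over intervals of length at most $K$, where $K\ge R$. We restrict the auxiliary variables to intervals containing all the minimizers found above. The ranges of $J$, $I$, $Z_\nu$, and $Y_\nu$ then have lengths at most $2K/R$, $4K/R$, $13K/R$, and $K+1$. By (4) and the rules, the function (2) with
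$$F_0=\varepsilon+2\lambda x^2-80Q\,iJ$$
has a gadget whose number of edges is at most
$$m_{16K/R}(G_0)+m_{16K/R}(G_1)+O(R^2K\log K). \tag{6}$$

### 3.4 Reading the Whole Table

We need a bound on the mixed difference of $F_0$. The function $\delta^2$ depends on $j$ only through $J$, and changes by at most $1/(2R)$ when $i$ changes by one. The mixed difference of $32\lambda Q\delta^2$ at $(a,b)$ is therefore zero unless $R\mid b$, and is then at most $160Q$. By (5), the rest of $\varepsilon$ contributes at most $8R$. The term $2\lambda x^2$ contributes $20R$, and $-80Q\,iJ$ contributes $80Q$ when $R\mid b$ and zero otherwise. Thus $D_{F_0}$ has period $P$ in each argument, and
$$D_{F_0}(a,b)\le 240Q\cdot\mathbf 1_{R\mid b}+28R. \tag{7}$$
The part proportional to $Q$ is confined to one value of $b$ in every $R$. This is what lets us add all the residue classes while multiplying $Q$ only by a constant.

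**Proposition.** *There is a constant $C$ such that, for all $K\ge2$, $Q\ge2^{C\sqrt{\log K}}$, and $\chi:\mathbf Z\to\{0,1\}$,*
$$m_K(Qx^2+\chi(x))\le K\,2^{O(\sqrt{\log K})}.$$

*Proof.* For any $Q\ge1$, let $T(K,Q)$ be the maximum of the left side over $\chi$. For each $\rho=0,\dots,P-1$, take the gadget for (2) with $c_n=\chi(nP+\rho)$, and substitute $j+\rho$ for $j$. The sum of these gadgets realizes
$$\chi(i-j)+\sum_\rho F_0(i,j+\rho).$$
For each $b$, exactly four values of $\rho$ satisfy $R\mid b+\rho$. By (7), the mixed difference of the sum over $\rho$ is at most $2Q'$, where $Q'=480Q+56R^2$. Hence Lemma 1 applies to
$$Q'(i-j)^2-\sum_\rho F_0(i,j+\rho).$$
Adding its gadget gives exactly $Q'x^2+\chi(x)$. By (6), for $K\ge R$,
$$T(K,\,480Q+56R^2)\le 8R\,T(16K/R,\,Q)+O(R^3K\log K). \tag{8}$$

Now set $r=2^{4+\lceil\sqrt{\log K}\rceil}$, $R=16r$, and $n=\lceil\log K/\log r\rceil=O(\sqrt{\log K})$. Let $Q_1=1$ and $Q_l=480Q_{l-1}+56R^2$. Since $x^2+\chi(x)$ is convex, $T(r,Q_1)=O(r^2)$. For $2\le l\le n$, (8) gives
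$$\frac{T(r^l,Q_l)}{r^l}\le128\,\frac{T(r^{l-1},Q_{l-1})}{r^{l-1}}+O(r^3n\log r).$$
Both $Q_n$ and $T(r^n,Q_n)/r^n$ are therefore $2^{O(\sqrt{\log K})}$, and $K\le r^n\le rK$. For $Q>Q_n$, add $(Q-Q_n)x^2$ by Lemma 1. □

### 3.5 Removing the Quadratic Term

In this subsection $K\ge2$ is a power of two. For an integer $\mu\ge1$, define the *dilation*
$$g^{[\mu]}(x)=\sum_{\rho=0}^{\mu-1}g\big(\lfloor(x+\rho)/\mu\rfloor\big),$$
which repeats each slope of $g$ exactly $\mu$ times. For $x=i-j$, the $\mu$ integers $\lfloor(i+\rho)/\mu\rfloor-\lfloor(j+\rho)/\mu\rfloor$ sum to $x$, and each is $\lfloor x/\mu\rfloor$ or $\lceil x/\mu\rceil$. They are therefore a rearrangement of the arguments above. Rules 1 and 3 give
$$m_K(g^{[\mu]})\le\mu\,m_{K/\mu}(g)\qquad\text{when }\mu\mid K. \tag{9}$$

We first move the bits from the values to the slopes.

**Lemma 2.** *There is a positive integer $M\le2^{O(\sqrt{\log K})}$ such that, for all bits $c_p$, a function with slope $Mp+c_p$ at each $p\in\mathbf Z$ has $m_K\le K\,2^{O(\sqrt{\log K})}$.*

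*Proof.* Let $f$ be integer-valued with slopes in $\{0,1\}$. Then so is $f_1(y)=\lfloor f(2y)/2\rfloor$. The difference $\chi=f-f_1^{[2]}$ takes values in $\{0,1\}$: for even $x$ it is the parity of $f(x)$, and for odd $x$ it is an integer in $[-1/2,3/2]$.

Take $Q=\lceil2^{C\sqrt{\log K}}\rceil$. Since the dilation of $y^2$ by 2 is $\lceil x^2/2\rceil$,
$$(l+1)Qx^2+f(x)=(lQy^2+f_1)^{[2]}(x)+lQ\lfloor x^2/2\rfloor+\big(Qx^2+\chi(x)\big).$$
The middle term has nonnegative second differences of period 2. Let $U_l$ be the maximum over $f$ of $m_{2^l}((l+1)Qx^2+f)$. Then $U_0=O(1)$. By (9), Lemma 1, and the Proposition,
$$U_l\le2U_{l-1}+2^l\,2^{O(\sqrt{\log K})}\qquad(1\le l\le\log K).$$
Thus $U_{\log K}\le K\,2^{O(\sqrt{\log K})}$. Take $M=2(1+\log K)Q$ and subtract a linear term. □

For a finite multiset $\Sigma$ of reals, let $\langle\Sigma\rangle(x)$ be the sum of its $x$ smallest elements if $0\le x\le|\Sigma|$, and $+\infty$ otherwise. This is the convex function whose slopes are the elements of $\Sigma$. If $\Sigma$ is the multiset union of $\Sigma_1,\dots,\Sigma_q$, then
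$$\langle\Sigma\rangle(i-j)=\min_{z_1,\dots,z_{q-1}}\sum_{e=1}^q\langle\Sigma_e\rangle(z_e-z_{e-1}),\qquad z_0=j,\quad z_q=i.$$
When $|\Sigma|\le K$, the sum is finite only if $j\le z_e\le j+K$ for all $e$. In that case
$$m_K\langle\Sigma\rangle\le\sum_{e=1}^q\big(m_{2K}\langle\Sigma_e\rangle+O(K)\big). \tag{10}$$
Interleaving slopes in this way eliminates the large coefficient $M$.

**Lemma 3.** *Let $N\ge1$ be an integer and $\Sigma=\{Np+r_p: 0\le p<n\}$, where $n\le K$ and each $r_p\in\{0,\dots,N\}$. Then $m_K\langle\Sigma\rangle\le NK\,2^{O(\sqrt{\log K})}$.*

*Proof.* Write each $r_p$ as a sum of $N$ bits. The sequence $Np+r_p$ becomes a sum of $N$ nondecreasing sequences of the form $p+c_p$, and $\langle\Sigma\rangle$ is the sum of the corresponding functions. We may therefore assume $N=1$.

Take $M$ from Lemma 2 for length $2K$, and split $\Sigma$ by the residue $\rho$ of $p$ modulo $M$. The elements of one class are $\rho+Mp'+c_{\rho+Mp'}$ for $p'=0,1,\dots$. Its function is one from Lemma 2, plus an affine term, restricted to an interval by Rule 2. Now apply (10) to the nonempty classes, of which there are at most $M$. □

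### 3.6 Arbitrary Priors

Let $g$ be a $B$-bit convex prior and $k\ge4$. On $|x|\le k-1$, it equals $\sum_d\gamma(d)(x-d)_+$ up to an affine term. Expand each $\gamma(d)$ in binary and translate $x$ by $k-1$. It remains to realize $B$ functions of the form
$$g_\Gamma(x)=\sum_{d\in\Gamma}(x-d)_+,\qquad 0\le x\le K,\quad\Gamma\subset\{0,\dots,K-1\}.$$
Here we take $K=R^n$, where $R\ge2$ is now a power of two to be chosen and $n$ is least with $R^n\ge2k$. The slope of $g_\Gamma$ at $x$ is $|\Gamma\cap[0,x]|$.

We decompose $\Gamma$ into uniform sets, a device familiar from fractal geometry (see Keleti and Shmerkin [10]). A *block* of level $l$ is an interval $\{aR^l,\dots,(a+1)R^l-1\}$. For $l\ge1$ it has $R$ children of level $l-1$. A nonempty subset of a level-$l$ block is *uniform* of type $(N_0,\dots,N_{l-1})$ if, for each $l'<l$, every block of level $l'+1$ that meets it has exactly $N_{l'}$ children that meet it.

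Every subset of a block splits into uniform sets of pairwise distinct types whose entries are powers of two. This is trivial at level 0. At a higher level, first split the subset within each child. For each type, count the children containing a set of that type, and unite these sets in groups whose sizes are given by the binary expansion of the count. The resulting types are again distinct. In particular, $\Gamma$ is a disjoint union of at most $(1+\log R)^n$ uniform sets, and $g_\Gamma$ is the sum of their functions.

Suppose, then, that $\Gamma$ is uniform. Call a block *occupied* if it meets $\Gamma$, and *empty* otherwise. An occupied block of level $l$ contains $W_l=N_0\cdots N_{l-1}$ points of $\Gamma$. We partition the $K$ slopes of $g_\Gamma$ as follows.

The positions $x\in\Gamma$ give the slopes $1,\dots,|\Gamma|$, to which Lemma 3 applies. Every other position lies in a unique empty block with an occupied parent. Fix $l<n$ and $1\le e\le R-N_l$, and number the occupied blocks of level $l+1$ from the left as $p=0,1,\dots$. There are at most $K/R^{l+1}$ of them. Let $r_p\in\{0,\dots,N_l\}$ count the occupied children of block $p$ to the left of its $e$-th empty child. All $R^l$ positions in that empty child have slope $W_l(N_lp+r_p)$. The slopes collected for $(l,e)$ thus define the function
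$$W_l\,\big\langle\{N_lp+r_p\}_p\big\rangle^{[R^l]}.$$
By (9) and Lemma 3, this function has $m_{2K}\le RK\,2^{O(\sqrt{\log K})}$.

There are at most $nR+1$ parts, which we combine by (10). The number of edges for $g$ is therefore at most
$$B\,(1+\log R)^n\,(nR+1)\,RK\,2^{O(\sqrt{\log K})}.$$
Choose $\log R=\lceil\sqrt{\log k\log\log k}\,\rceil$. Then $K\le2kR$ and $n\log(1+\log R)=O(\sqrt{\log k\log\log k})$. This establishes the main result.

**Theorem 1.** *Every $B$-bit convex prior on $k\ge4$ labels has a gadget with at most*
$$B\,k\,2^{O(\sqrt{\log k\log\log k})}$$
*edges. For such a prior, arbitrary data terms, and arbitrary weights $\alpha_{uv}\ge0$, the energy (1) is minimized exactly by one minimum cut in a graph with $O(k|V|)+B\,k^{1+o(1)}|E|$ edges.*

## 4 Lower Bounds

### 4.1 Nested Cuts

Consider any gadget for a finite function on $L\times L$. We may replace its infinite capacities by sufficiently large finite ones. Among the cheapest cuts consistent with $(i,j)$, let $S(i,j)$ be a source side of least cardinality. We use the standard monotonicity property (Topkis [13])
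$$S(i,j)\subset S(i',j')\qquad\text{if } i\le i',\ j\le j'. \tag{11}$$
To see it, note that the intersection of the two sets is consistent with $(i,j)$ and their union with $(i',j')$. Since the cost of a cut is submodular, both are optimal. The intersection must then be all of $S(i,j)$.

### 4.2 The Cost of Precision

Let $k,B\ge2$ and $\beta=\min(\lceil B/2\rceil,k-1)$. The function
$$g(x)=\sum_{d=0}^{\beta-1}4^d(|x|-d)_+$$
is a symmetric $B$-bit convex prior with minimum 0, and $g(x)\ge4g(x-1)$ for $1\le x\le\beta$. Suppose that it has a gadget with $m$ edges. Since $\gamma(0)>0$, none of the $2(k-1)$ column vertices is isolated. Hence $m\ge k-1\ge k/2$.

Add the infinite constraint edges to both columns, push a maximum flow, and pass to the residual graph. This lowers the cost of every cut by the value of the flow, so $S(i,j)$ now costs exactly $g(i-j)$. The residual graph has at most $2m+2k\le6m$ edges of finite capacity.

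Let $x=i-j\in\{1,\dots,\beta\}$. Call an edge *new* at $(i,j)$ if it leaves $S(i,j)$ but leaves neither $S(i-1,j)$ nor $S(i,j+1)$. The new edges have total capacity at least $g(x)-2g(x-1)\ge g(x)/2$, and each has capacity $c_e\le g(x)$.

An edge is new at most once on each diagonal. Indeed, if it leaves both $S(i,j)$ and $S(i+a,j+a)$ with $a\ge1$, then by (11) it also leaves $S(i,j+1)$. Dividing capacities by $g(x)$ and summing over the $k-x$ pairs on each diagonal gives
$$\frac{\beta k}{4}\le\sum_{x=1}^{\beta}\frac{k-x}{2}\le\sum_e\ \sum_{\substack{1\le x\le\beta\\ g(x)\ge c_e}}\frac{c_e}{g(x)}\le\frac43\cdot6m.$$
Since $\beta\ge\min(B,k)/2$, we obtain the following.

**Theorem 2.** *For all $k,B\ge2$ there is a symmetric $B$-bit convex prior on $k$ labels for which every gadget has at least $k\min(B,k)/64$ edges.*

### 4.3 General Submodular Terms

Let $n=k-1$. For $D\in\{0,1\}^{n\times n}$, the function $F_D(i,j)=\sum_{a\le i,\ b>j}D(a,b)$ has mixed difference $D$. Up to unary terms, the matrices that are constant along diagonals give the 1-bit convex priors. We show that most other matrices need much larger gadgets. Because a real capacity can hold arbitrarily many bits, counting graphs is not enough. We count sign patterns as well, in the manner of Goldberg and Jerrum [5], and use (11) to restrict attention to sparse linear forms.

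For constants $C_1$ and $\kappa$ to be chosen, and large $n$, put
$$m=\lfloor\kappa\,n^{4/3}/\log^{2/3}n\rfloor,\qquad w=\lceil C_1(m/n)\log n\rceil,\qquad q=\lfloor n/w\rfloor\ge n/(2w).$$
Suppose that $F_D$ has a gadget with at most $m$ edges. Consider the $q^2$ squares of label pairs
$$\{aw,\dots,(a+1)w\}\times\{bw,\dots,(b+1)w\},\qquad0\le a,b<q.$$
For each square, let $S^-$ and $S^+$ be the sets $S(i,j)$ at its least and greatest corners. Call an edge *active* in the square if it has an endpoint in $S^+\setminus S^-$.

By (11), the sets $S^+\setminus S^-$ are disjoint along each of the fewer than $2q$ diagonals of squares. The numbers of active edges therefore sum to at most $4mq$. At least half of the squares have at most $\Delta=8m/q$ active edges; call these *light*. They account for at least $q^2w^2/2\ge n^2/8$ entries of $D$.

We describe $D$ by four items.

1. The graph, without its capacities or isolated auxiliary vertices. This takes $O(m\log n)$ bits.
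2. The signs, at the vector of capacities, of all linear forms with at most $\Delta$ nonzero coefficients, each in $\{\pm1,\pm2\}$. There are at most $(4m+1)^\Delta$ such forms. Since $N$ hyperplanes in $\mathbf R^m$ determine at most $(2N+1)^m$ sign vectors, this takes $O(m\Delta\log n)$ bits.
3. The light squares, their active edges, and for each endpoint of such an edge its membership in $S^-$ and $S^+$. This takes $O(q^2\Delta\log n)$ bits.
4. The entries of $D$ outside the light squares. This takes at most $7n^2/8$ bits.

These items determine $D$. For $(i,j)$ in a light square, (11) shows that an optimal cut is among the consistent cuts between $S^-$ and $S^+$. The inactive edges contribute the same amount to all cuts between these two sets. The active edges contribute a linear form with coefficients in $\{0,1\}$, known from items 1 and 3. Item 2 compares any two such forms, and so identifies an optimal one for each $(i,j)$. Each entry of $D$ in the square is then the value of a known form from item 2, whose sign tells whether the entry is 0 or 1.

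Finally,
$$q^2\Delta\log n\le 8n^2/C_1,\qquad m\Delta\log n\le32\,C_1\kappa^3n^2.$$
Choose $C_1$ large and then $\kappa$ small. For large $n$ the description has at most $15n^2/16$ bits, which proves the last result.

**Theorem 3.** *For large $k$ and all but a fraction $2^{-\Omega(k^2)}$ of the matrices $D\in\{0,1\}^{(k-1)\times(k-1)}$, every gadget for $F_D$ has $\Omega(k^{4/3}/\log^{2/3}k)$ edges, even with arbitrary nonnegative real capacities.*

## 5 Conclusion

Theorems 1 and 2, together with Ishikawa's $O(k^2)$ bound, show that the worst-case gadget size for $B$-bit convex priors is $k^{1+o(1)}\min(B,k)$. His quadratic size is optimal in the worst case when the precision is of order $k$ bits, and can be reduced to almost linear for every convex prior with polynomially bounded integer values. By Theorem 3, almost linear size is impossible for general submodular terms, even at one bit of precision.

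The upper bound is asymptotic. Its constants are large, and we claim no saving at the label counts common in vision. The lower bounds concern gadgets between two columns, and do not cover other label encodings or algorithms that use several cuts. We leave open whether the factor $k^{o(1)}$ can be replaced by a power of $\log k$.
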